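# Partial Matching and the Sharp Threshold for Weak Community Recovery in Sparse Correlated Networks with Node Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two unaligned networks drawn from the correlated Contextual Stochastic Block Model of Yang and Chung, with bounded average degree. We determine the largest fraction of nodes that can be matched, and the sharp threshold for estimating the communities better than chance. Suppose that the two attribute vectors of a node share $\kappa\log n$ nats of information. Up to $o(n)$ nodes, the matchable nodes are exactly those whose component in the intersection graph has more than $1/\kappa$ nodes. When the attribute dimension is proportional to $n$, weak community recovery is possible if an explicit quantity $\Lambda$ exceeds one, and impossible if $\Lambda<1$. Both the matchable fraction and $\Lambda$ jump at each of $\kappa=1,\frac12,\frac13,\dots$, so the model has infinitely many phase transitions. Both limits are attained in polynomial time for every constant edge correlation.

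## I. Introduction

In a network of bounded average degree, the basic question of community detection is whether the labels can be estimated better than by guessing. For the two-community Stochastic Block Model (SBM), the answer is the Kesten–Stigum threshold [2]–[4]. For the Contextual SBM (CSBM), whose nodes also carry Gaussian attributes, the threshold was predicted in [5] and proved in [6].

Yang and Chung [1] asked how much is gained from a second network on the same users, with correlated edges and attributes but hidden identities. They match every node and then merge the networks. This needs logarithmic degrees, or attributes strong enough to identify every user. Otherwise only part of the correspondence may be recoverable. One must then find that part, and decide whether the unresolved correlation in the rest still carries information about the communities. This paper answers both questions for bounded degrees.

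### A. Models

We use the model of [1]. Fix $a>b>0$, $s\in(0,1]$ and $R>0$. The labels $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ are independent and uniform. A parent graph joins two nodes with probability $a/n$ if their labels agree, and $b/n$ otherwise. The graphs $G_1$ and $G_2'$ independently keep each parent edge with probability $s$. Node $i$ has attributes

$$x_i=\sigma_i\mu+z_i\ \text{ in }G_1,\qquad y_i'=\sigma_i\mu+\rho z_i+\sqrt{1-\rho^2}\,\tilde z_i\ \text{ in }G_2'.$$

Here $z_i,\tilde z_i$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\mu$ is uniform on the sphere $\|\mu\|^2=R$. Relabeling $G_2'$ by a uniform permutation $\pi_*$ gives $G_2$, with attributes $y_{\pi_*(i)}=y_i'$. An estimator sees the two attributed graphs $G_1,G_2$ and knows the parameters. Both $d$ and $\rho\in(0,1)$ may depend on $n$.

Put

$$\theta=\frac{a-b}{a+b},\quad t=\theta^2,\quad \lambda=s^2\frac{a+b}2,\quad \gamma=s(1-s)\frac{a+b}2,\quad \mathcal I=\frac d2\log\frac1{1-\rho^2}.$$

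The *intersection graph* $H=G_1\cap G_2'$ has mean degree $\lambda$. The *private edge sets* $E_1=G_1\setminus H$ and $E_2=G_2'\setminus H$ have mean degree $\gamma$. The number $\mathcal I$ is the mutual information between the two noise vectors of a node. Throughout, we assume

$$\frac{\mathcal I}{\log n}\to\kappa\in(0,\infty]\setminus\{1,\tfrac12,\tfrac13,\dots\},\qquad k:=\min\{j\ge1: j\kappa>1\}.\tag{1}$$

A *small tree* is a connected component that is a tree with fewer than $k$ nodes. Let $S$ be the set of nodes in small trees of $H$, and let $B=[n]\setminus S$.

### B. Prior Works

*1) Matching.* Gaussian databases without edges can be aligned almost exactly once $\kappa>1$ [7]. For correlated Erdős–Rényi graphs of bounded degree, no estimator matches more than the fraction of nodes in the giant component of $H$ [8]. Du [9] found the optimal fraction for almost all density exponents in the polynomial-degree regime, and obtained non-matching bounds for bounded degrees. The efficient tree-counting methods of [10], [11] need the correlation to exceed Otter's threshold. For attributed graphs, [1] treats exact matching, and [12], [13] treat dense graphs with Gaussian weights.

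*2) Community recovery.* Rácz and Sridhar [14] introduced community recovery from unaligned correlated SBMs. Gaudio, Rácz and Sridhar [15] found the exact-recovery threshold at logarithmic degree. For weak recovery with attributes, the closest results are those of Lu and Sen [6] for one network and of Gong, Huang and Li [16] for several aligned networks. Neither involves a hidden correspondence.

### C. Our Contributions

Theorems 1 and 2 show that $B$ is the matchable set, in every dimension $d$. Theorems 3 and 4 give the weak recovery threshold in the regime $d\asymp n$ of [5], [6], [16]. To our knowledge, this is the first sharp weak recovery threshold for attributed networks with an unknown correspondence. The algorithms run in polynomial time for every $s>0$, so neither problem has a computational gap.

### D. Notation

The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability $1-o(1)$. For a vector $\tau$ and a set $A$, write $\tau(A)=\sum_{v\in A}\tau_v$. The *broadcast law* with parameter $\theta$ on a forest $F$ with node set $V$ is

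$$2^{-|V|}\prod_{uv\in F}(1+\theta\sigma_u\sigma_v).$$

Its covariance is $\theta^{\operatorname{dist}(u,v)}$, which is zero between different components. We write $\mathcal T_0$ for a Poisson$(\lambda)$ Galton–Watson tree with root $o$, and $|v|$ for the depth of $v$. Finally,

$$p_j=\mathbb P(|\mathcal T_0|=j)=e^{-\lambda j}(\lambda j)^{j-1}/j!.$$

## II. Partial Matching

Let $M_*=\{(i,\pi_*(i)):i\in B\}$. By local convergence (Lemma 6), $|B|/n\to1-\sum_{j<k}p_j$ in probability.

**Theorem 1 (Achievability for Partial Matching).** *Assume (1). There are $c>0$ and a polynomial-time algorithm whose output is a partial matching $\hat M$ with $|\hat M\triangle M_*|\le n^{1-c}$ w.h.p. If $\kappa=\infty$, then $\hat M=M_*$ w.h.p.*

**Theorem 2 (Impossibility for Partial Matching).** *Assume (1). For every estimator $\hat\pi$,*

$$\tfrac1n\,|\{i\in S:\hat\pi(i)=\pi_*(i)\}|\to0\quad\text{in probability}.$$

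*Hence the optimal fraction of correctly matched nodes is $1-\sum_{j<k}p_j$.*

**Remark 1 (Interpretation).** A tree with $j$ nodes has order $n$ copies in $G_2$, whatever $j$ is. Locating it therefore costs $\log n$ nats, while its attributes supply $j\kappa\log n$. The matched fraction is positive for all $\lambda,\kappa>0$. This includes $\lambda\le1$ and $\kappa<1$, where $H$ has no giant component and the attributes of a single node do not identify it.

## III. Weak Community Recovery

In this section we also assume

$$\frac{nR^2}{d}\to\xi\in(0,\infty),\qquad \frac2{1+\rho}\to w.\tag{2}$$

If $\kappa<\infty$, then $\rho\to0$ and $w=2$. Define

$$\alpha=\mathbb E\Big[\sum_{v\in\mathcal T_0}t^{|v|};\ |\mathcal T_0|\ge k\Big],\qquad \beta=\mathbb E\Big[\sum_{v\in\mathcal T_0}t^{|v|};\ |\mathcal T_0|<k\Big].$$

Then $\alpha+\beta=\sum_{r\ge0}(\lambda t)^r$. Given $|\mathcal T_0|=j$, the tree has the shape of a uniform labeled tree. Such a tree contains a prescribed path of length $r$ with probability $(r+1)/j^r$. Therefore

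$$\beta=\sum_{j<k}p_j\sum_{r=0}^{j-1}\frac{(r+1)\,(j-1)!}{(j-1-r)!\,j^r}\,t^r .$$

The threshold is expressed through $\Lambda=(2\gamma t+w^2\xi)(\alpha+\beta/2)$. It is infinite if $\lambda t\ge1$, and otherwise

$$\boxed{\ \Lambda=\big(2\gamma t+w^2\xi\big)\Big(\frac1{1-\lambda t}-\frac\beta2\Big).\ }\tag{3}$$

**Theorem 3 (Achievability for Weak Community Recovery).** *Assume (1), (2) and $\Lambda>1$. There are $\delta>0$ and a polynomial-time estimator $\hat\sigma\in\{\pm1\}^n$ with $|\langle\hat\sigma,\sigma\rangle|\ge\delta n$ w.h.p.*

**Theorem 4 (Impossibility for Weak Community Recovery).** *Assume (1), (2) and $\Lambda<1$. For every estimator $\hat\sigma\in\{\pm1\}^n$, we have $\langle\hat\sigma,\sigma\rangle/n\to0$ in probability.*

**Remark 2 (Comparison with One Network and with Exact Matching).** With $G_1$ alone, the threshold is $(\lambda+\gamma)t+\xi=1$ [6]. For $\kappa>1$, the equation $\Lambda=1$ reads

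$$(\lambda+2\gamma)t+w^2\xi=1,$$

and the proof of Theorem 4 shows that knowing $\pi_*$ would not improve it. The exact matching condition of [1] requires $\kappa>2$ in this regime.

At the other extreme, let $\lambda\le1$ and $\kappa\downarrow0$. The threshold tends to $(\lambda+\gamma)t+2\xi=1$, so the second network only doubles the sample available for learning $\mu$. In between, $\beta$ increases strictly with $k$, and the threshold moves at every $\kappa=1/j$.

For example, take $a=6$, $b=2$ and $s=1/2$. One network needs $\xi>0.5$. Two networks give the following values.

| $\kappa$ | $(1,\infty)$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $\downarrow0$ |
|---|---|---|---|---|---|
| Matchable fraction | 1 | 0.632 | 0.497 | 0.422 | 0 |
| Critical $\xi$ | 0.0625 | 0.0925 | 0.1098 | 0.1217 | 0.25 |

## IV. Outline of the Proof

### A. Proof Sketch of Theorems 1 and 3

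We match $k$-node trees of $G_1$ to $k$-node trees of $G_2$ whose attributes pass a likelihood test, and glue the networks along the result. The glued graph supplies a local approximation $K$ to the covariance of the labels. We filter the attributes by a function of $K$ and take the top principal component.

The matching errors depend on the same noise as the spectral step. However, the spectral step fails with probability $e^{-cn}$ for each fixed gluing, and only $e^{o(n)}$ gluings are close to $M_*$. A union bound removes the dependence.

The matrix $K$ is related to the path and distance matrices of [3], [17]. The filter is analogous to the optimal spectral preprocessing of [18].

### B. Proof Sketch of Theorems 2 and 4

We reveal $H$ and the correspondence on $B$. What remains hidden is a shuffle of the small trees. Each small tree shares order $\log n$ nats with its partner, but after the shuffle the two collections share only $o(n)$ nats in total. The two copies of $S$ can thus be made independent at a cost of $e^{o(n)}$.

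We then use the second moment method, as in [2], [6], [19]. The obstacle is that $H$ may have a giant component with many cycles, so the law of the labels given $H$ is not explicit. We give the edges random arrival times and condition only on those that touch a small tree when they arrive. These edges determine $B$ and essentially form a forest. All other edges remain a Poisson process, for which the second moment is explicit.

## V. Discussion and Open Problems

*1) Boundary cases.* We do not treat $\Lambda=1$, $\kappa=1/j$ or $\kappa=0$. At $\kappa=1/j$, we expect each jump to be smoothed over a window of width $O(\sqrt{\log n})$ in $\mathcal I$.

*2) Other attribute regimes.* Theorem 3 uses $\xi>0$ and $d\asymp n$. We expect (3) to remain the threshold at $\xi=0$, where a different spectral step is needed.

*3) Optimal accuracy.* We do not determine the best achievable overlap when $\Lambda>1$.

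## VI. Proof of Theorem 1: Achievability of Partial Matching

Let $\iota(x,y)$ be the log-likelihood ratio of a $\rho$-correlated pair of standard Gaussian vectors against an independent pair. Fix $\kappa'\in(1/k,\kappa)$, taking $\kappa'=3$ if $\kappa=\infty$. Call $(i,j)$ a *candidate* if $\iota(x_i,y_j)\ge\kappa'\log n$.

A *witness* consists of a tree on $[k]$ and candidates $(i_1,j_1),\dots,(i_k,j_k)$ such that $r\mapsto i_r$ embeds the tree in $G_1$ and $r\mapsto j_r$ embeds it in $G_2$. Let $W$ be the set of pairs that occur in a witness. The algorithm deletes from $W$ every pair that shares its first or second coordinate with another pair, and outputs the rest as $\hat M$. Since $k$ is fixed, this takes polynomial time.

For the analysis, take $\pi_*$ to be the identity and condition on $\sigma,\mu$. The attributes are then independent of the edges.

First suppose that the attribute means were zero. By Lemma 7, a true pair fails to be a candidate with probability at most $e^{-c\mathcal I}$. A false pair has $\mathbb Ee^{\iota}=1$, so it is a candidate with probability at most $n^{-\kappa'}$. Pairs on disjoint sets of nodes are independent.

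Restoring the means of at most $2k$ nodes is a Gaussian shift of squared Mahalanobis length at most $4kR$. Each moment of its likelihood ratio is bounded. By Hölder's inequality, a probability bound $p$ becomes $C_\varepsilon p^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

A fixed graph with $r$ components has $O(n^r)$ expected copies in the parent graph. Consider the witnesses that contain a false pair.

- If $\{i_r\}$ and $\{j_r\}$ are disjoint, the $k$ tests involve $2k$ distinct nodes. The expected number of such witnesses is $O(n^{2-k\kappa'(1-\varepsilon)})$.
- Otherwise the union of the two embedded trees is connected. Using one false pair, the expected number is $O(n^{1-\kappa'(1-\varepsilon)})$.

For small $\varepsilon$, both bounds are $O(n^{1-c})$. A witness without false pairs is a $k$-node subtree of $H$, so its pairs lie in $M_*$.

Conversely, every node of $B$ lies in a $k$-node subtree of $H$, except for nodes in cyclic components of size less than $k$. There are $O(1)$ such nodes in expectation, and none if $k=1$. The expected number of $k$-node subtrees of $H$ containing a failed true pair is $O(ne^{-c\mathcal I})$. Hence $\mathbb E|W\triangle M_*|=O(n^{1-c})$, and this expectation is $o(1)$ if $\kappa=\infty$.

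Each false pair causes the deletion of at most two true pairs, so $|\hat M\triangle M_*|\le3|W\triangle M_*|$. Markov's inequality completes the proof. ∎

## VII. Proof of Theorem 2: Impossibility of Partial Matching

### A. Two reductions

Both reductions are used again in Section IX.

*Poisson edges.* We may assume that, given $\sigma$, the graphs $H,E_1,E_2$ are independent Poisson multigraphs. Their intensities on a pair $uv$ are $(1+\theta\sigma_u\sigma_v)/n$ times $\lambda,\gamma,\gamma$, respectively.

Indeed, let $p\le a/n$ be the total intensity of a pair. The ratio of the original probability to the Poisson probability is $e^p$ if the pair carries one edge, and $(1-p)e^p\le1$ if it carries none. There are $O(n)$ edges w.h.p., so the overall ratio is bounded w.h.p. Events of vanishing probability in the Poisson model therefore have vanishing probability in the original model. A double edge counts as a cycle.

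*A stronger observation.* Order the nodes of each small tree by a uniformly chosen isomorphism from a fixed representative of its shape. We regard these orderings as part of $H$. Let $\varphi$ be uniform among the permutations of $[n]$ that fix $B$ pointwise and permute the small trees of each shape, respecting the orderings. Set

$$\hat y_v=y'_{\varphi(v)},\qquad \hat E_2=\{uv:\varphi(u)\varphi(v)\in E_2\},\qquad \mathcal D=\big(H,E_1,\hat E_2,(x_v),(\hat y_v)\big).$$

Since $\varphi$ is an automorphism of $H$, the attributed graph $(H\cup\hat E_2,\hat y)$ is a relabeling of $G_2'$. Applying an independent uniform permutation $\pi$ to it produces $G_2$ with the correct joint law, where $\pi_*=\pi\circ\varphi^{-1}$. It is therefore enough to consider estimators that see $\mathcal D$.

### B. Shuffled records and the proof of Theorem 2

**Lemma 1.** *Let $(z_i,z_i')_{i\le N}$, with $N\le n$, be independent $\rho$-correlated pairs of standard Gaussian vectors. Suppose each pair has mutual information $\mathcal I'\le(1-c)\log n$, where $c\in(0,1)$ is fixed. Let $\psi$ be a uniform permutation of $[N]$, and put $\hat z_{\psi(i)}=z_i'$. Then, uniformly in $N$:*

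*(a) the mutual information between $Z=(z_i)$ and $\hat Z=(\hat z_i)$ is $O(n^{1-c^3})$;*

*(b) for each $\delta>0$, any estimator based on $(Z,\hat Z)$ agrees with $\psi$ in fewer than $2\delta n$ places w.h.p.*

*Proof of Theorem 2.* Reveal also $\mu$, $\sigma$ and $\sigma\circ\varphi$. Classify the small trees by shape and label pattern. There are boundedly many classes. Conditionally, $\varphi$ consists of an independent uniform bijection for each class, and $E_1,\hat E_2$ are independent of $\varphi$ and of the attribute noise.

Subtract the means and concatenate the noise vectors within each tree. Each class is then an instance of Lemma 1, with $\mathcal I'\le(k-1)\mathcal I\le(1-c)\log n$ by (1). For each $r<k$, the estimate at the $r$-th node of a tree gives a guess for the partner of that tree. Apply Lemma 1(b) to each class and each $r$. ∎

### C. Proof of Lemma 1

(a) We use a sequential entropy bound, in the spirit of [20]. Put $L=e^\iota$, in the dimension of the records. Bayes' formula gives

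$$I(Z;\hat Z)=N\mathcal I'-\log N!+\mathsf H(\psi\mid Z,\hat Z),$$

where $\mathsf H$ is entropy. For fixed $Z,\hat Z$, the expression

$$\prod_{i}\frac{L(z_i,\hat z_{\psi(i)})}{\sum_{j\ge i}L(z_i,\hat z_{\psi(j)})}$$

is a probability distribution in $\psi$. Since entropy is at most cross-entropy,

$$\mathsf H(\psi\mid Z,\hat Z)\le-N\mathcal I'+\sum_i\mathbb E\log\sum_{j\ge i}L(z_i,z_j').$$

Given $(z_i,z_i')$, each term with $j>i$ has mean one. By Jensen's inequality,

$$I(Z;\hat Z)\le\sum_{m=1}^N\mathbb E\log\frac{L(z_1,z_1')+m-1}{m}\le\sum_{m=1}^n\frac{\mathbb EL(z_1,z_1')^c}{c\,m^c},$$

where we used $\log(1+x)\le x^c/c$. Lemma 7 gives $\mathbb EL^c\le n^{c(1-c^2)}$, which proves (a).

(b) Call $i$ *light* if $L(z_i,z_i')\le n^{1-c/2}$. By Lemma 7 with $u=c/4$, an index fails to be light with probability at most $n^{-c^2/16}$. So all but $o(n)$ indices are light w.h.p.

Fix a set $A$ of size $m=\lceil\delta n\rceil$, and reveal $\psi$ outside $A$. If the pairs indexed by $A$ were uncorrelated, an estimator would guess $\psi|_A$ with probability at most $1/m!$. Changing measure, the probability that all indices of $A$ are light and correctly matched is at most $n^{(1-c/2)m}/m!$. A union bound over at most $2^n$ sets proves (b). ∎

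## VIII. Proof of Theorem 3: Achievability of Weak Community Recovery

### A. The algorithm

Given a partial matching $M$, form the *glued graph* from the disjoint union of $G_1$ and $G_2$ by identifying each pair in $M$ and merging parallel edges. A node $v=(i,j)\in M$ gets weight $w_v=2/(1+\rho)$ and attribute $(x_i+y_j)/\sqrt{2(1+\rho)}$. Every other node gets weight one and keeps its attribute.

Let $U_M$ have these attributes as rows. Given the labels, $\pi_*$ and $\mu$, its mean is $\zeta_M\mu^\top$ for a vector $\zeta_M$ with entries bounded by $\sqrt2$. Except at false pairs, $\zeta_M(v)$ is $\sqrt{w_v}$ times the label of $v$.

Fix constants $D,\Delta,\eta$. Put each node of $G_1$ in a held-out set $O$ independently with probability $\eta$. Delete the glued nodes of degree greater than $\Delta$, and measure distances in the remaining graph. Define

$$K_M(u,v)=\sqrt{w_uw_v}\;\theta^{\operatorname{dist}(u,v)}$$

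if $u,v$ remain, $\operatorname{dist}(u,v)\le D$, and neither contains a node of $O$. Set all other entries to zero. The row sums of $K_M$ are bounded, and hence so is $\|K_M\|$.

Let $\mathcal M$ be the set of partial matchings with $|M\triangle M_*|\le n^{1-c}$, with $c$ from Theorem 1. If $\kappa=\infty$, let $\mathcal M=\{M_*\}$ instead.

**Lemma 2.** *If $\Lambda>1$, there are $D,\Delta,\eta>0$ and $\chi>1/\xi$ such that*

$$\tfrac1n\zeta_M^\top K_M\zeta_M\to\chi,\qquad \tfrac1n\|K_M\|_F^2\to\chi$$

*in probability, uniformly over $M\in\mathcal M$.*

Let $K_M^+$ be the positive semidefinite part of $K_M$, and put

$$A_M=R^{-1/2}\Big(\frac d{n\chi}\Big)^{3/4}K_M^+,\qquad T_M=\frac1d\,U_M^\top A_M(\mathbf I+A_M)^{-1}U_M .$$

The algorithm computes $\hat M$ and a top unit eigenvector $\hat e$ of $T_{\hat M}$. It outputs $\hat\sigma_i=\operatorname{sign}\langle x_i,\hat e\rangle$ for $i\in O$, and $\hat\sigma_i=1$ otherwise.

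**Lemma 3.** *Let $N,d\in[n/C,Cn]$. Let $A\succeq0$, $\zeta$ and $\mu$ be deterministic, with $\|A\|\le C$, $\|\zeta\|^2\le Cn$ and $\|\mu\|^2=R$. Suppose that for a fixed $\varepsilon>0$,*

$$\operatorname{tr}A^2\le(1-\varepsilon)d,\qquad R\,\zeta^\top A\zeta\ge(1+\varepsilon)d.$$

*Let $U=\zeta\mu^\top+Z$, where $Z$ is an $N\times d$ standard Gaussian matrix, and let $T=U^\top A(\mathbf I+A)^{-1}U/d$. There is $c>0$, depending only on $C,R,\varepsilon$, such that for large $n$ the following holds with probability at least $1-e^{-cn}$. The top two eigenvalues of $T$ differ by at least $c$, and its top unit eigenvector $e$ satisfies $|\langle e,\mu\rangle|\ge c$.*

### B. Proof of Theorem 3

Condition on everything except the noise vectors $z_i,\tilde z_i$, and take $\pi_*$ to be the identity. Passing from $K_M$ to $K_M^+$ cannot decrease a quadratic form or increase the Frobenius norm. By Lemma 2, w.h.p. and uniformly over $\mathcal M$,

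$$\frac{\operatorname{tr}A_M^2}d\le(\xi\chi)^{-1/2}+o(1),\qquad \frac{R\,\zeta_M^\top A_M\zeta_M}d\ge(\xi\chi)^{1/4}-o(1).$$

So $A_M$ and $\zeta_M$ satisfy the hypotheses of Lemma 3.

If $\kappa=\infty$, the noise in $U_{M_*}$ is standard Gaussian, and we put $\tilde U_{M_*}=U_{M_*}$. If $\kappa<\infty$, define $\tilde U_M$ by keeping the mean of $U_M$ and replacing its noise rows. Use $z_i$ at unmatched nodes of $G_1$, $\tilde z_j$ at unmatched nodes of $G_2$, and $(z_i+\tilde z_j)/\sqrt2$ at pairs. For fixed $M$, this noise is standard Gaussian.

The difference $U_M-\tilde U_M$ is a matrix of norm $O(\rho)$ times the $2n\times d$ matrix of all $z_i,\tilde z_i$. Since $\rho\to0$ when $\kappa<\infty$, in both cases

$$\max_{M\in\mathcal M}\|U_M-\tilde U_M\|=o(\sqrt n),\qquad \max_{M\in\mathcal M}\|\tilde U_M\|=O(\sqrt n)\qquad\text{w.h.p.}\tag{4}$$

Fix $M\in\mathcal M$ and apply Lemma 3 to $\tilde U_M$. Sign the resulting eigenvector $e_M$ so that $\langle e_M,\mu\rangle\ge c$. The rows of $A_M$ at held-out nodes vanish, so $e_M$ is independent of $(z_i)_{i\in O}$. Given $e_M$, the variables $\sigma_i\langle x_i,e_M\rangle$ for $i\in O$ are independent $\mathcal N(\langle e_M,\mu\rangle,1)$. Except with exponentially small probability, a fraction at least $\frac12+c'$ of them exceed $c/2$.

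Since $|\mathcal M|\le(n^2+1)^{n^{1-c}}=e^{o(n)}$, these conclusions hold w.h.p. for all $M\in\mathcal M$ at once. By Theorem 1, they hold for $\hat M$.

By (4), the eigenvalue gap and Lemma 9(d), we have $\|\hat e\mp e_{\hat M}\|=o(1)$ for one choice of sign. The matrix with rows $x_i$ has norm $O(\sqrt n)$ w.h.p. Hence replacing $e_{\hat M}$ by $\pm\hat e$ moves only $o(n)$ of the inner products by $c/2$ or more. It follows that

$$\Big|\sum_{i\in O}\hat\sigma_i\sigma_i\Big|\ge2c'\eta n-o(n).$$

The nodes outside $O$ contribute $\sum_{i\notin O}\sigma_i=o(n)$. ∎

### C. Proof of Lemma 2

First take $M=M_*$. A parent node has one copy in the glued graph if it lies in $B$, and two copies otherwise. Both statistics are averages of bounded local functions of the parent nodes, so Lemma 6 applies.

On the limit tree, the glued graph is a forest, and its paths project to paths of the same length. Given the tree, its colors and its marks, the end labels of a path of length $r$ have correlation $\theta^r$. Both statistics therefore have the same limit,

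$$\chi=\mathbb E\sum_{u\text{ copy of }o}\ \sum_vK(u,v)^2.$$

As $D,\Delta\to\infty$ and $\eta\to0$, this increases to

$$\chi_\infty=\mathbb E\sum_{u\text{ copy of }o}\ \sum_vw_uw_v\,t^{\operatorname{dist}(u,v)}.$$

To compute $\chi_\infty$, cut each path at its private edges. Each segment starts at the top of an independent copy of $\mathcal T_0$. Summing over the segment gives $\alpha$ on the event that this component is glued, and $\beta$ on the event that it is small. A path can leave a glued component by either kind of private edge. It can leave a copy of a small component by only one kind.

Thus paths without private edges contribute $w^2\alpha+2\beta$. Paths with $r\ge1$ private edges contribute

$$2\gamma t(w\alpha+\beta)\cdot\big(\gamma t(2\alpha+\beta)\big)^{r-1}\cdot(w\alpha+\beta).$$

If $\alpha=\infty$, then $\chi_\infty=\infty$. Otherwise, since $w=2$ or $\beta=0$,

$$\chi_\infty=w^2(\alpha+\beta/2)\sum_{r\ge0}\big(2\gamma t(\alpha+\beta/2)\big)^r.$$

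So $\Lambda>1$ implies $\xi\chi_\infty>1$. Fix $D,\Delta,\eta$ with $\xi\chi>1$.

Now let $M\in\mathcal M$. The contribution of a row to either statistic is bounded. It can differ from its value under $M_*$ only within parent distance $D+1$ of a node involved in $M\triangle M_*$. For any $\delta>0$, Lemma 6 gives $L$ such that w.h.p. all but $\delta n$ nodes have at most $L$ nodes within distance $2D+2$. Any one node is within distance $D+1$ of at most $L$ nodes with this property. So only $O(\delta n+Ln^{1-c})$ rows change, uniformly in $M$. Let $\delta\to0$. ∎

### D. Proof of Lemma 3

Rotate so that $\mu$ lies on the first axis and $A=\operatorname{diag}(a_i)$. Put

$$f_i=\frac{a_i}{1+a_i},\qquad \Phi=\operatorname{diag}(f_i),\qquad \ell=1+\frac{\operatorname{tr}A}d.$$

Write $U=[\,v\mid Z'\,]$, where $v\sim\mathcal N(\sqrt R\,\zeta,\mathbf I)$ is independent of $Z'$. The compression of $T$ to $\mu^\perp$ is $T'=Z'^\top\Phi Z'/d$. Fix a small $\delta>0$.

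*Step 1: the noise.* With $A^\dagger$ the pseudoinverse,

$$d\|T'\|=\max_{\|e\|=1,\ y\in\operatorname{range}A}\big\{2\langle y,Z'e\rangle-\|y\|^2-y^\top A^\dagger y\big\}.$$

Let $g_0,g,h$ be independent standard Gaussians of dimensions $1,N,d-1$. The processes

$$\langle y,Z'e\rangle+\|y\|g_0\qquad\text{and}\qquad\|y\|\langle h,e\rangle+\langle y,g\rangle$$

have equal variances. The covariance of the first minus that of the second is $(\|y\|\|y'\|-\langle y,y'\rangle)(1-\langle e,e'\rangle)\ge0$. Jensen's inequality in $g_0$ and Lemma 9(a) give

$$d\,\mathbb E\|T'\|\le\mathbb E\max_y\big\{2\|y\|\|h\|-\|y\|^2+2\langle y,g\rangle-y^\top A^\dagger y\big\}\le\mathbb E\big[\|h\|^2+g^\top Ag\big]\le d\ell.$$

Both $\sqrt{d\|T'\|}$ and $\sqrt{d\|T\|}$ are 1-Lipschitz functions of $Z$. By Lemma 9(b), $\|T'\|\le\ell+\delta$ except with probability $e^{-cn}$.

*Step 2: the resolvent.* Work on this event, and put $z=\ell+3\delta$. Let $r_i$ be the rows of $Z'$. Let $G=(z\mathbf I-T')^{-1}$, and let $G_i$ be the same matrix with $r_i$ set to zero. Define

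$$m=\frac{\operatorname{tr}G}d,\qquad q_i=\frac{r_i^\top G_ir_i}d.$$

We have $0\preceq G_i\preceq G\preceq\mathbf I/(2\delta)$, and $G-G_i$ has rank at most one. Since $G_i$ does not depend on $r_i$, Lemma 9(c) gives $\max_i|q_i-m|=o(1)$ w.h.p.

The Sherman–Morrison formula gives $f_iq_i<1$ and $r_i^\top Gr_i/d=q_i/(1-f_iq_i)$. Taking the trace of $(z\mathbf I-T')G=\mathbf I$ yields

$$zm=\frac{d-1}d+\frac1d\sum_i\frac{f_iq_i}{1-f_iq_i}.$$

Suppose $m\le1$. The denominators are then bounded away from zero, and $m\ge(d-1)/(dz)$. Hence $z=\Psi(m)+o(1)$, where

$$\Psi(x)=\frac1x+\frac1d\sum_i\frac{f_i}{1-f_ix}.$$

Now $\Psi(1)=\ell$, and $\Psi'\le-1+\operatorname{tr}A^2/d\le-\varepsilon$ on $(0,1]$. So $m\ge1-4\delta/\varepsilon$ for large $n$. In all cases, therefore, the event

$$\mathcal E=\Big\{\|T'\|\le\ell+\delta,\ \ \min_iq_i\ge1-5\delta/\varepsilon\Big\}$$

holds w.h.p. It depends only on the rows $r_i$ up to sign.

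*Step 3: the outlier.* On $\mathcal E$, a Schur complement shows that $\|T\|>z$ whenever

$$\Theta:=\frac1d\,v^\top\Phi v+\frac1{d^2}\,v^\top\Phi Z'GZ'^\top\Phi v>z.$$

Average over $v$ and the signs of the rows. This leaves $G$ fixed and removes the off-diagonal terms. Thus

$$\mathbb E[\Theta\mid(\pm r_i)_i]=\frac1d\sum_i\frac{(1+R\zeta_i^2)f_i}{1-f_iq_i}\ge\frac{\operatorname{tr}A+R\zeta^\top A\zeta}{d\,(1+5C\delta/\varepsilon)}\ge\frac{\ell+\varepsilon}{1+5C\delta/\varepsilon}.$$

For small $\delta$, this is at least $z+\varepsilon/2$. Also $0\le\Theta\le C_\delta\|v\|^2/d$ on $\mathcal E$, so $\Theta$ has a bounded conditional second moment. By Cauchy–Schwarz, $\mathbb P(\|T\|>z)$ is bounded away from zero. Lemma 9(b) then gives $\|T\|\ge\ell+2\delta$, except with probability $e^{-cn}$.

By interlacing, the second eigenvalue of $T$ is at most $\|T'\|\le\ell+\delta$. Finally, if $e_1$ is the first coordinate of the top eigenvector, then

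$$\|T\|^{1/2}=\|T^{1/2}e\|\le|e_1|\,\|T\|^{1/2}+\|T'\|^{1/2}.$$

Hence $|e_1|\ge1-\sqrt{(\ell+\delta)/(\ell+2\delta)}$. ∎

## IX. Proof of Theorem 4: Impossibility of Weak Community Recovery

We use the Poisson model and the observation $\mathcal D$ of Section VII-A. Note that $\Lambda<1$ implies $\lambda t<1$.

Let $S'$ be a disjoint copy of $S$, and put

$$V_1=B\cup S,\qquad V_2=B\cup S',\qquad V=V_1\cup V_2.$$

We regard $\hat E_2$ and $\hat y$ as indexed by $V_2$. The extended label vector $\bar\sigma\in\{\pm1\}^V$ equals $\sigma$ on $V_1$ and $\sigma\circ\varphi$ on $S'$.

### A. A forest that determines the matchable set

Give the edges of $H$ independent uniform times in $[0,1]$, and include these in $\mathcal D$. Let $H_x$ consist of the edges with time less than $x$. Let $B_x$ be the set of nodes outside the small trees of $H_x$. These sets increase to $B_1=B$. An edge $uv$ with time $x$ is *late* if $u,v\in B_x$, and *early* otherwise.

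Adding or deleting a late edge changes no set $B_y$, because the components of its endpoints have already ceased to be small trees. Hence the early edges $H^{\rm e}$ determine all the sets $B_x$, and with them the region

$$\mathcal L=\{(uv,x):u,v\in B_x\}.$$

The configurations with early part $H^{\rm e}$ are exactly those obtained by adding finitely many points of $\mathcal L$. The Poisson density therefore factorizes over $\mathcal L$ and its complement. Given $\sigma$ and $H^{\rm e}$, the late edges form a Poisson process on $\mathcal L$ with intensity $\lambda(1+\theta\sigma_u\sigma_v)/n$. The density of $H^{\rm e}$ given $\sigma$, relative to its law when $\theta=0$, is

$$\prod_{uv\in H^{\rm e}}(1+\theta\sigma_u\sigma_v)\,\exp\Big(-\frac{\lambda\theta}{2n}\int_0^1\big[\sigma([n])^2-\sigma(B_x)^2\big]dx+O(1)\Big).\tag{5}$$

An early edge either joins a small tree to a node outside it, or closes a cycle inside a small tree. The edges of the first kind form a forest $F$, which contains every small tree of $H$. Let $\bar F$ be $F$ together with a copy of these small trees on $S'$. Let $\nu$ be the broadcast law on $\bar F$ with parameter $\theta$.

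Define a second law $\mathbb Q$ for $(\bar\sigma,\mu,\mathcal D)$ as follows.

1. Draw $H^{\rm e}$, with the orderings of its small trees, from its law at $\theta=0$.
2. Draw $\bar\sigma\sim\nu$, and draw $\mu$ uniformly on the sphere.
3. Draw the late edges, $E_1$ and $\hat E_2$ as independent Poisson processes with their intensities under $\bar\sigma$.
4. Draw the attributes independently over $v\in V$, with mean $\bar\sigma_v\mu$. A node of $B$ gets a $\rho$-correlated pair, and a node of $S\cup S'$ gets one vector with identity covariance.

**Lemma 4.** *If a sequence of events has $\mathbb Q$-probability at most $e^{-cn}$, then its $\mathbb P$-probability tends to zero.*

Fix $\varepsilon>0$ and an integer $m$. Put $\xi_n=nR^2/d$ and $u_j=(j-1)/m$. Define nonnegative vectors on $V$ by

$$f_j=\sqrt{\lambda t/m}\;\mathbf 1_{B_{u_j}}\ \ (1\le j\le m),\qquad f_{m+1}=\sqrt{\gamma t}\,\mathbf 1_{V_1},\qquad f_{m+2}=\sqrt{\gamma t}\,\mathbf 1_{V_2},$$

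$$f_{m+3}=\sqrt{\xi_n}\Big(\frac2{1+\rho}\mathbf 1_B+\mathbf 1_{S\cup S'}\Big),\qquad f_{m+4}=\sqrt\varepsilon\,\mathbf 1_{V_1}.$$

Let $\Sigma_{uv}=t^{\operatorname{dist}_{\bar F}(u,v)}$ and $\Gamma^{(n)}_{ij}=f_i^\top\Sigma f_j/n$. These are functions of $H^{\rm e}$.

**Lemma 5.** *If $\Lambda<1$, there is $\varepsilon>0$ with the following property. For every $m$, there is $\varrho<1$ such that $\mathbb P(\|\Gamma^{(n)}\|\le\varrho)\to1$.*

### B. Proof of Theorem 4

Fix $\delta>0$, take $\varepsilon$ from Lemma 5, and put $m=\lceil16/(\varepsilon\delta^4)\rceil$. Work under $\mathbb Q$. Condition on an $H^{\rm e}$ with $\|\Gamma^{(n)}\|\le\varrho$, and on any internal randomness of the estimator.

Let $\mathbb Q_0$ be the law of the remaining data when $\theta=0$ and $\mu=0$. Let $L_{\bar\sigma}$ be their density given $\bar\sigma$ relative to $\mathbb Q_0$, with $\mu$ integrated out. For two label vectors, put $\tau_v=\bar\sigma_v\bar\sigma'_v$.

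A Poisson coordinate with null mean $p$ on the pair $uv$ contributes the factor $\exp(pt\tau_u\tau_v)$ to $\mathbb E_0L_{\bar\sigma}L_{\bar\sigma'}$. The attributes contribute $\mathbb E\exp(h\langle\mu,\mu'\rangle)$, where $\mu'$ is an independent copy of $\mu$ and

$$h=\tfrac2{1+\rho}\tau(B)+\tau(S\cup S').$$

This is at most $\exp(R^2h^2/(2d))$, because the even moments of $\langle\mu,\mu'\rangle$ are at most those of $\mathcal N(0,R^2/d)$ and its odd moments vanish. Therefore

$$\log\mathbb E_0L_{\bar\sigma}L_{\bar\sigma'}\le\frac{\lambda t}{2n}\int_0^1\tau(B_x)^2dx+\frac1{2n}\sum_{i=m+1}^{m+3}\langle f_i,\tau\rangle^2\le\frac nm+\frac1{2n}\sum_{i=1}^{m+3}\langle f_i,\tau\rangle^2.\tag{6}$$

The last step uses $|\tau(B_x)^2-\tau(B_{u_j})^2|\le2n|B_{u_{j+1}}\setminus B_{u_j}|$ for $x\in[u_j,u_{j+1}]$.

Under $\nu\otimes\nu$, the vector $\tau$ has the broadcast law on $\bar F$ with parameter $t$. Let $g$ be a standard Gaussian vector in $\mathbb R^{m+4}$, and let $|g|$ be its entrywise absolute value. By Lemma 8,

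$$\mathbb E_\tau\exp\Big(\frac1{2n}\sum_{i=1}^{m+4}\langle f_i,\tau\rangle^2\Big)=\mathbb E_g\mathbb E_\tau\exp\Big(\sum_i\frac{g_i\langle f_i,\tau\rangle}{\sqrt n}\Big)\le\mathbb E_ge^{|g|^\top\Gamma^{(n)}|g|/2}\le(1-\varrho)^{-\frac{m+4}2}.\tag{7}$$

The conditional $\mathbb Q$-probability that $\langle\hat\sigma,\sigma\rangle\ge\delta n$ equals $\mathbb E_0\mathcal Z$, where

$$\mathcal Z=\sum_{\bar\sigma}\nu(\bar\sigma)L_{\bar\sigma}\,\mathbf 1\{\langle\hat\sigma,\sigma\rangle\ge\delta n\}.$$

If $\mathcal Z>0$, draw two independent samples with probabilities proportional to the summands. Their overlap $\langle\sigma,\sigma'\rangle$ is at most $n$ and has mean $\|\mathbb E\sigma\|^2\ge\delta^2n$. So it is at least $\delta^2n/2$ with probability at least $\delta^2/2$. Thus

$$\mathcal Z^2\le\frac2{\delta^2}\sum_{\bar\sigma,\bar\sigma'}\nu(\bar\sigma)\nu(\bar\sigma')L_{\bar\sigma}L_{\bar\sigma'}\,\mathbf 1\{\tau(V_1)\ge\delta^2n/2\}.$$

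The indicator is at most $\exp\big(\langle f_{m+4},\tau\rangle^2/(2n)-\varepsilon\delta^4n/8\big)$. By (6) and (7),

$$(\mathbb E_0\mathcal Z)^2\le\mathbb E_0\mathcal Z^2\le C\exp\Big(\frac nm-\frac{\varepsilon\delta^4n}8\Big)\le Ce^{-\varepsilon\delta^4n/16}.$$

Hence the event $\{\|\Gamma^{(n)}\|\le\varrho,\ \langle\hat\sigma,\sigma\rangle\ge\delta n\}$ has exponentially small $\mathbb Q$-probability. Lemmas 4 and 5 give $\mathbb P(\langle\hat\sigma,\sigma\rangle\ge\delta n)\to0$. The same argument applies to $-\hat\sigma$. ∎

### C. Proof of Lemma 4

Any event $\mathcal A$ satisfies

$$\mathbb P(\mathcal A)\le\mathbb P\big(d\mathbb P/d\mathbb Q>e^{cn/2}\big)+e^{cn/2}\,\mathbb Q(\mathcal A).$$

It therefore suffices to show that $\log(d\mathbb P/d\mathbb Q)\le o(n)$ w.h.p. under $\mathbb P$. The two laws differ in three conditional factors.

*The law of $(\sigma,H^{\rm e})$.* The ratio is (5) with the factors on $F$ removed. Each remaining edge closes a cycle of length less than $k$, and the expected number of such cycles is $O(1)$. For each $x$, Lemma 6 and label symmetry give $\sigma(B_x)/n\to0$ in probability. By bounded convergence, the exponent in (5) is $o(n)$ w.h.p.

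*The labels on $S'$.* Consider a shape that occurs $N$ times. Let $\hat p$ be the empirical law of its label patterns, and let $\nu_0$ be its broadcast law. Under $\mathbb P$, the patterns on $S'$ are a uniform rearrangement of those on $S$. There are at least $(N+1)^{-2^k}e^{N\mathsf H(\hat p)}$ rearrangements. Under $\mathbb Q$, each has probability $e^{-N\mathsf H(\hat p)-N\operatorname{KL}(\hat p\|\nu_0)}$.

The log-ratio is thus at most $N\operatorname{KL}(\hat p\|\nu_0)+O(\log n)$. This is $o(n)$ w.h.p., since $\hat p\to\nu_0$ by Lemma 6 and $\nu_0$ has full support. There are boundedly many shapes.

*The noise on $S\cup S'$.* Given $H$ and $\bar\sigma$, this noise consists of boundedly many independent instances of Lemma 1, as in the proof of Theorem 2. Under $\mathbb Q$, its law is the product of the two marginals. The expected log-ratio is therefore $o(n)$ by Lemma 1(a). The negative part of a log-likelihood ratio has $\mathbb P$-expectation at most one, so Markov's inequality bounds the positive part by $o(n)$ w.h.p. ∎

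### D. Proof of Lemma 5

*Step 1: the limit.* Define times, the sets $B_x$ and the forest $F$ on $\mathcal T_0$ in the same way. Let $F(o)$ be the component of the root in $F$, and put

$$g(x,y)=\mathbb E\Big[\mathbf 1\{o\in B_x\}\sum_{v\in F(o)}t^{|v|}\,\mathbf 1\{v\in B_y\}\Big].$$

Membership in $B_x$ and in $F$ is determined within distance $k$. The expected number of self-avoiding paths of length $r$ in $H$ is at most $n\lambda^r$. Since $\lambda t<1$, we may truncate distances and apply Lemma 6. This gives, in probability,

$$\tfrac1n\mathbf 1_{B_x}^\top\Sigma\mathbf 1_{B_y}\to g(x,y),\qquad \tfrac1n\mathbf 1_S^\top\Sigma\mathbf 1_S=\tfrac1n\mathbf 1_{S'}^\top\Sigma\mathbf 1_{S'}\to\beta.$$

In particular, $g$ is symmetric. It is also nondecreasing in each argument. The matrix $\Sigma$ has no nonzero entries between $B$, $S$ and $S'$. Hence $\Gamma^{(n)}$ converges in probability to the positive semidefinite matrix

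$$\Gamma=\begin{pmatrix}\Gamma_0&hv_0^\top\\ v_0h^\top&g(1,1)v_0v_0^\top+\beta(v_1v_1^\top+v_2v_2^\top)\end{pmatrix}.$$

Here $(\Gamma_0)_{ij}=\frac{\lambda t}m\,g(u_i,u_j)$ and $h_j=\sqrt{\lambda t/m}\;g(u_j,1)$. The remaining vectors are

$$v_0=(\sqrt{\gamma t},\sqrt{\gamma t},w\sqrt\xi,\sqrt\varepsilon),\quad v_1=(\sqrt{\gamma t},0,\sqrt\xi,\sqrt\varepsilon),\quad v_2=(0,\sqrt{\gamma t},\sqrt\xi,0).$$

It remains to show that $\mathbf I-\Gamma\succ0$.

*Step 2: summing over late edges.* On $\mathcal T_0$, define

$$\alpha_r(x)=\mathbb E\Big[\mathbf 1\{o\in B_x\}\sum_vt^{|v|}\,\mathbf 1\{\text{the path from }o\text{ to }v\text{ has }r\text{ late edges}\}\Big].$$

Then $\alpha_0(x)=g(x,1)$ and $\sum_r\alpha_r(1)=\alpha$.

For $r\ge1$, cut the path at its first late edge. By the Mecke formula for Poisson processes [21], summing over this edge amounts to choosing a node $u$ of $\mathcal T_0$ and attaching an independent copy of $\mathcal T_0$ by an edge of time $y$, with intensity $\lambda\,dy$. The new edge is late exactly when both endpoints lie in $B_y$ in their own trees. In that case it changes no set $B_x$, nor the status of any other edge. Hence

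$$\alpha_r(x)=\lambda t\int_0^1g(x,y)\,\alpha_{r-1}(y)\,dy.$$

Iterate this identity and take lower Riemann sums. Since $g$ is nondecreasing,

$$g(1,1)+\sum_{r\ge0}h^\top\Gamma_0^rh\le\alpha<\infty.\tag{8}$$

Also $0\le(\Gamma_0)_{ij}\le\sqrt{\lambda t/m}\,h_j$, so

$$\operatorname{tr}\Gamma_0^{r+2}\le\lambda t\,h^\top\Gamma_0^rh\to0\qquad(r\to\infty).$$

Thus $\|\Gamma_0\|<1$, and (8) becomes $g(1,1)+h^\top(\mathbf I-\Gamma_0)^{-1}h\le\alpha$.

*Step 3: the Schur complement.* By Step 2, we have $\mathbf I-\Gamma\succ0$ provided that

$$\big\|\alpha v_0v_0^\top+\beta(v_1v_1^\top+v_2v_2^\top)\big\|<1.\tag{9}$$

This condition does not involve $m$. By continuity, it suffices to verify it at $\varepsilon=0$.

If $k=1$, then $\beta=0$ and the norm is $\alpha\|v_0\|^2=\Lambda$. If $k\ge2$, then $w=2$ and $v_0=v_1+v_2$. The matrix in (9) equals

$$(\alpha+\tfrac\beta2)\,v_0v_0^\top+\tfrac\beta2\,(v_1-v_2)(v_1-v_2)^\top,$$

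and $v_1-v_2$ is orthogonal to $v_0$. Its eigenvalues are therefore $\Lambda$, $\beta\gamma t\le\Lambda$, and zero. In both cases the norm is $\Lambda<1$. ∎

## X. Technical Tools

**Lemma 6 (Local convergence; see [2] and [22, Ch. 3]).** *Color the edges of $H,E_1,E_2$ by $0,1,2$, and allow independent identically distributed marks on nodes and on edges. Let $\mathcal T$ be the similarly marked Galton–Watson tree in which each node has independent Poisson numbers of children of the three colors, with means $\lambda,\gamma,\gamma$. Given this tree, draw its labels from the broadcast law with parameter $\theta$. For every bounded measurable function $f$ of the rooted neighborhood of a fixed radius,*

$$\frac1n\sum_{v\in[n]}f(v)\to\mathbb Ef(o)\quad\text{in probability}.$$

*This holds in both the original model and the Poisson model.*

**Lemma 7 (Information density).** *For a $\rho$-correlated pair of standard Gaussian vectors with mutual information $\mathcal I$, and for $|u|\le1$,*

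$$\mathbb Ee^{u(\iota-\mathcal I)}\le e^{u^2\mathcal I}.$$

*Proof.* For a pair $(z,z')$ in dimension $d$, the vectors $g_\pm=(z\pm z')/\sqrt{2(1\pm\rho)}$ are independent and standard. Substituting in the densities gives $\iota-\mathcal I=\frac\rho2(\|g_+\|^2-\|g_-\|^2)$. The expectation is therefore $(1-u^2\rho^2)^{-d/2}$. Now use the convexity of $-\log(1-x)$. ∎

The next bound is a special case of Newman's Gaussian domination inequality [23]. We include a direct proof.

**Lemma 8 (Gaussian domination).** *Let $\tau$ have the broadcast law on a finite forest with parameter $t\in[0,1)$ and covariance $\Sigma$. For every vector $h$,*

$$\mathbb Ee^{\langle h,\tau\rangle}\le e^{|h|^\top\Sigma|h|/2}.$$

*Proof.* All mixed moments of $\tau$ are nonnegative, so we may assume $h\ge0$. Use induction on the number of nodes. An isolated node $v$ contributes $\cosh h_v\le e^{h_v^2/2}$. For a leaf $v$ with neighbor $u$,

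$$\mathbb E[e^{h_v\tau_v}\mid\tau_u]=\frac{\cosh h_v}{\cosh y}\,e^{y\tau_u},\qquad\text{where }\tanh y=t\tanh h_v.$$

Convexity of $\operatorname{artanh}$ gives $0\le y\le th_v$. Since $x^2/2-\log\cosh x$ increases on $[0,\infty)$, the prefactor is at most $e^{(h_v^2-y^2)/2}$.

Let $h',\Sigma'$ be the restrictions to the other nodes. Apply the induction hypothesis with $y$ added to $h'_u$. The logarithm of the expectation is at most

$$\tfrac12h_v^2+\tfrac12h'^\top\Sigma'h'+y(\Sigma'h')_u\le\tfrac12h^\top\Sigma h.\qquad∎$$

**Lemma 9 (Standard inequalities [24], [25]).**

*(a) Let $X_i,Y_i$ be separable centered Gaussian processes with equal variances and $\mathbb EX_iX_j\ge\mathbb EY_iY_j$. Then $\mathbb E\sup_i(X_i+c_i)\le\mathbb E\sup_i(Y_i+c_i)$ for deterministic $c_i$.*

*(b) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$.*

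*(c) For a standard Gaussian $g\in\mathbb R^d$, a fixed symmetric $G$ and $\varepsilon\le1$, we have $\mathbb P(|g^\top Gg-\operatorname{tr}G|>\varepsilon d\|G\|)\le2e^{-c\varepsilon^2d}$.*

*(d) If the top two eigenvalues of a symmetric matrix differ by $\delta$, a symmetric perturbation $E$ moves its top unit eigenvector by at most $C\|E\|/\delta$, up to sign.*
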